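# A Classification of Fixed-Rank Reverse Convex Programs over Sparsity Classes Closed under Minors and Subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs with one additional reverse convex constraint of fixed rank. The incidence graph of the linear constraints has $N$ vertices and belongs to a class closed under minors and subdivision. For every such class containing an edge, we determine the worst-case number of vertices of the outcome polytope up to a constant factor in the exponent. It is either $2^{\Theta(N)}$ or $2^{\Theta(\log^{e+1}N)}$, where the integer $e\ge 0$ is determined by excluded minors, and every $e$ occurs. One exact algorithm attains these bounds, given a routine that intersects a segment with the reverse convex set. Under the Exponential Time Hypothesis, its exponent is optimal up to a constant factor in all superpolynomial cases, even for a linear multiplicative constraint.

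**Key words:** Global optimization, Reverse convex program, Parametric linear programming, Graph minor, Quasi-polynomial time.

## 1. Introduction

This paper concerns the exact solution of

$$[\mathrm P]\qquad \text{maximize}\{c^{\mathrm T}x\mid x\in X,\ g(Dx)\le 0\}.$$

Here $D\in\mathbb R^{k\times n}$, the rank $k\ge2$ is fixed, and $g$ is continuous and quasiconcave on a convex set including $DX$. The nonempty polytope $X$ is given by finite bounds on the variables and by $m$ equations or inequalities with matrix $A$. We access $g$ through a *segment operation*, which returns the part of a given segment on which $g>0$. The standard example is the rank-two constraint

$$(d_1^{\mathrm T}x+d_{10})(d_2^{\mathrm T}x+d_{20})\le d_{00},\tag{1.1}$$

with both factors positive on $X$.

For monotone constraints of rank two, Pferschy and Tuy [19] gave an approximate method. Kuno and Yamamoto [14] obtained an exact solution by finitely many dual pivots, and observed that few were needed in practice. In general, however, even feasibility under (1.1) is NP-hard [15]. For related low-rank objectives, polynomial bounds are known on average [13] and for approximation [17]. We ask which sparsity patterns of $A$ make an exact method efficient in the worst case, and how efficient.

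The *graph of $X$* has a vertex for each row and each column of $A$, and an edge for each nonzero entry. The bounds, $c$ and $D$ do not enter this graph. Let $N=m+n$, and let $L$ be the length of a rational input. A *sparsity class* is a class $\mathcal G$ of graphs that contains an edge and is closed under minors and under subdivision of edges. Subdivision is the effect of introducing a copy $x'=x$ of a variable.

Let $\sigma_k(\mathcal G,N)$ be the largest number of vertices of a linear image of $X$ in $\mathbb R^k$, over all $X$ whose graph lies in $\mathcal G$ and has at most $N$ vertices. Three families of graphs govern this quantity.

* The *chain* of length $t$ is a path of $t$ edges, each completed to a triangle by a new vertex.
* The *nested fan* $F_0(t)$ is a single vertex, called its hub. To form $F_j(t)$, take $t$ disjoint copies of $F_{j-1}(t)$, join their hubs in a path, and add a new hub adjacent to every vertex of that path.
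* The *comb* $C_1(t)$ is a path of $t$ vertices with a pendant edge at each. For $j\ge2$, the comb $C_j(t)$ is $F_j(t)$ without its hub.

The *order* of $\mathcal G$ is the supremum of those $j$ for which $\mathcal G$ contains $C_j(t)$ for all $t$. It is zero if there is no such $j$. We write ETH for the Exponential Time Hypothesis [11].

THEOREM 1.1. *Fix $k\ge2$ and a sparsity class $\mathcal G$.*

*(i) Suppose that $\mathcal G$ omits some chain. Then its order $e$ is finite, and*
$$\sigma_k(\mathcal G,N)=2^{\Theta(\log^{e+1}N)}.$$
*On $\mathcal G$, problem [P] can be solved exactly with $2^{O(\log^{e+1}N)}$ linear programs, segment operations and arithmetic operations. If $e\ge1$ and ETH holds, feasibility under (1.1) cannot be decided on $\mathcal G$ in time $2^{o(\log^{e+1}L)}$.*

*(ii) Suppose that $\mathcal G$ contains every chain. Then $\sigma_k(\mathcal G,N)=2^{\Theta(N)}$. Feasibility under (1.1) is NP-hard on $\mathcal G$, and under ETH it cannot be decided in time $2^{o(N)}L^{O(1)}$.*

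*Every integer $e\ge0$ occurs in (i).*

When $g$ is a polynomial of fixed degree, the running time in (i) is $2^{O(\log^{e+1}N)}L^{O(1)}$. Graphs of bounded treedepth generate classes of order zero, so the time is polynomial for them whatever the entries of $A$ are. Forests have order one, also when a fixed number of dense rows and columns are added. Series-parallel graphs fall under (ii). No sparsity class has a growth rate such as $N^{\log\log N}$ or $2^{\sqrt N}$.

The closest earlier work is that of Gärtner et al. [8], who asked how sparsity limits the size of a projection. They showed that the Klee–Minty cube has an exponential projection, which already gives the count in (ii). Polynomial bounds are known for polytopes with few edge directions [20] and for certain closure problems [7]. Treedepth has been exploited for ordinary linear programs in [5]. For parametric shortest paths, the rate $n^{\Theta(\log n)}$ is due to Gusfield [9] and Carstensen [4].

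Our main contribution is part (i). Its upper bound builds on Gusfield's halving argument, Megiddo's parametric search [16], and the bridge-depth of Bougeret, Jansen and Sau [3]. The recursion in its lower bound is modelled on the shortest path constructions of [4, 18].

Section 2 reduces [P] to counting the pieces of a value function. Section 3 proves the upper bounds, and section 4 constructs matching instances. Section 5 records the limits of the result.

## 2. Parametrization by value functions

Let $\Xi=\{(Dx,c^{\mathrm T}x)\mid x\in X\}$ be the *outcome polytope*. The first lemma is a form of the edge property of Hillestad and Jacobsen [10].

LEMMA 2.1. *If $\Xi$ has $V$ vertices, then [P] can be solved with $(2V)^{O(1)}$ linear programs, segment operations and arithmetic operations.*

*Proof.* Maintain a set of vertices of $\Xi$, with preimages in $X$. Test each inequality describing their convex hull by a linear program over $X$, breaking ties lexicographically in $\Xi$. A violated inequality gives a new vertex, so we obtain $\Xi$ within $V$ rounds.

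If [P] is feasible, consider the section of $\Xi$ at the optimal objective value. By quasiconcavity, $g$ attains its minimum over this section at a vertex of the section. That vertex lies on a possibly degenerate segment between two vertices of $\Xi$. It therefore suffices to apply the segment operation to all such segments. □

Under the nondegeneracy assumption of [14], the cells visited by that algorithm are projections of facets of $\Xi$. Our upper bounds thus also limit the number of those cells.

A *game* on a bipartite graph $G$ assigns to each vertex $v$ a variable $z_v$ in a compact interval. Its payoff is

$$\sum_{uv\in E(G)}a_{uv}z_uz_v+\sum_v c_vz_v,\qquad a_{uv}\neq0 .$$

The vertices on one side, called columns, minimize. Those on the other side, called rows, maximize. By the minimax theorem, the variables can be optimized in any order.

For $H\subseteq V(G)$, let $\partial H$ be the set of neighbours of $H$ outside $H$. Fix the variables of $\partial H$ at arbitrary real values, retain the terms that involve $H$, and optimize the variables of $H$. This defines a continuous function $\varphi_H$ of $z_{\partial H}$.

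By linear programming, $\varphi_H$ agrees at each point with one of finitely many polynomials of degree at most two. The *pieces* of such a function are the polynomials that agree with it on a nonempty open set. We denote their number by $\nu$. By continuity, the pieces represent the function everywhere. Each piece of $\varphi_H$ is affine in each single variable, because $\varphi_H$ is piecewise linear in that variable.

Now let $M$ be a matrix with a fixed number of rows. Consider the payoff $\theta^{\mathrm T}Mx+y^{\mathrm T}(Ax-b)$, where $b$ is the right-hand side of $X$ and $x$ ranges over its bounds. Let $y_i\in[-\Lambda,\Lambda]$ for an equation, and $y_i\in[0,\Lambda]$ for an inequality written with $\le$. Let $H$ consist of the rows and columns of $A$. For large $\Lambda$ we have $\varphi_H(\theta)=\min_{x\in X}\theta^{\mathrm T}Mx$ on the unit ball. Hence

$$\text{the number of vertices of }MX\text{ is at most }\nu(\varphi_H).\tag{2.1}$$

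We use two results about $s$ nonzero polynomials of bounded degree in a bounded number of variables.

**(W)** The complement of the union of their zero sets has $(2s)^{O(1)}$ connected components [21].

**(C)** Split the variables into $(\theta,z)$. There are $(2s)^{O(1)}$ nonzero polynomials in $\theta$, of bounded degree, with the following property. Let $U$ be a connected open semialgebraic set on which none of them vanishes. Then the cylinder over $U$ contains finitely many connected open cells with dense union, each projecting onto $U$, on which none of the given polynomials vanishes. This is cylindrical decomposition [1, Chapters 5 and 11].

LEMMA 2.2. *Let the number of variables be bounded.*

*(i) For value functions defined on the whole space, $\nu(\sum_i\varphi_i)\le(2\sum_i\nu(\varphi_i))^{O(1)}$.*

*(ii) Let $U$ be open, and let $\varphi(\theta,z)$ have $S$ pieces on $U\times\mathbb R$, all affine in $z$. A value function obtained from $\varphi$ by optimizing $z$ over a compact interval has at most $3S^2$ pieces on $U$.*

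*Proof.* (i) Apply (W) to the differences of distinct pieces of each $\varphi_i$. On each component, every $\varphi_i$ is a single polynomial.

(ii) For fixed $\theta$, the optimum is attained at an endpoint or where two pieces with different slopes cross. The optimal value is thus given by one of at most $2S+S^2$ rational functions of $\theta$. Finitely many proper algebraic sets cannot cover an open set, so each piece of the result equals one of these functions. □

Let $G$ have at most $N\ge2$ vertices. If $|\partial H|$ is bounded and $v\in H$, the lemma gives

$$\nu(\varphi_H)\le\Big(N\max_{H'}\nu(\varphi_{H'})\Big)^{O(1)},\tag{2.2}$$

where $H'$ runs over the components of $G[H]-v$, and an empty maximum is one. A *round* deletes at most one vertex from each current component. By (2.2), a bounded number of rounds costs only a polynomial.

Finally, a *tree of bridges* is a subtree, possibly a single vertex, all of whose edges are bridges. The *bridge-depth* $\operatorname{bd}$ is zero for the empty graph, and is the maximum over the components for a disconnected graph. For connected $G$ it is $1+\min_T\operatorname{bd}(G-V(T))$, where $T$ runs over trees of bridges. We quote the following from [3, Proposition 3.2 and section 4].

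**(B)** Bridge-depth does not increase under minors, and is at least the treewidth. It is bounded on graphs that exclude, as a multigraph minor, a path of $t$ doubled edges.

If $G$ has this minor, a subdivision of $G$ has the chain of length $t$ as a minor. Thus *a sparsity class that omits a chain has bounded bridge-depth.*

## 3. Upper bounds on the number of pieces

Throughout this section $G$ carries a game and has at most $N$ vertices.

### 3.1. Paths and trees

LEMMA 3.1. *If $G[H]$ is a path and $|\partial H|$ is bounded, then $\nu(\varphi_H)\le N^{O(1)}$.*

*Proof.* Number the vertices $1,\dots,q$ along the path. Put $z_0=z_{q+1}=0$ and $\theta=z_{\partial H}$. The coefficient of $z_i$ in the payoff is

$$E_i=a_{i-1}z_{i-1}+a_iz_{i+1}+c_i(\theta),$$

with $c_i$ affine. After maximization over the rows, the objective of the columns is affine between the hyperplanes $E_i=0$ of the rows. It has a minimizer at a vertex of the arrangement formed by these hyperplanes and the bounds.

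At such a vertex, each variable is found by starting from one bound, or from $z_0$ or $z_{q+1}$, and solving consecutive equations $E_i=0$. It is therefore one of $O(q)$ affine functions of $\theta$, which we call its candidates. The same holds for an optimal strategy of the rows.

Whether a choice of candidates is a saddle point depends only on the signs of the $E_i$ and of the differences between the variables and their bounds. Over all choices, these are $O(q^3)$ affine functions of $\theta$. They have $N^{O(1)}$ sign patterns, and one choice of candidates serves each pattern. □

LEMMA 3.2. *Let $G[H]$ consist of a tree $T$ and connected sets $H_1,\dots,H_p$, where each $\partial H_i$ is a single vertex of $T$. Suppose that $\partial H$ has at most two vertices, each joined to $T$ by one edge. Put $S=|V(T)|+\sum_i\nu(\varphi_{H_i})$. Then $\nu(\varphi_H)\le(NS)^{O(1)}$.*

*Proof.* The number of breakpoints of univariate functions is subadditive under addition. Passing from $f(z)$ to the optimum of $f(z)+azz'$ over an interval adds at most one breakpoint. Hence $\varphi_H$ has at most $S$ breakpoints when $|\partial H|=1$. The case $\partial H=\emptyset$ is trivial.

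Let $|\partial H|=2$. If a boundary vertex is a column, delete its neighbour in $T$ and use (2.2). We may thus assume that both boundary vertices are rows.

Consider the path in $T$ between them. Optimize everything except the columns $x_1,\dots,x_q$ of this path, and rescale those columns. We obtain

$$W(s,s')=\min\Big\{\sum_{i=1}^qf_i(x_i)+\sum_{i=2}^qh_i(x_i-x_{i-1})\ \Big|\ x_1=s,\ x_q=s'\Big\}.$$

The functions $f_i,h_i$ are convex and piecewise linear, with $O(S)$ pieces in total. All may be restricted to compact intervals. The pieces of $\varphi_H$ correspond to the vertices of the epigraph of $W$.

Build this epigraph from that of the zero function on a diagonal segment $s=s'$. Apart from translations, two operations suffice:

* adding a function $f_i(s')$;
* taking the Minkowski sum with a segment that represents one piece of an $h_i$.

At every stage, the functions $W(\cdot,\beta)$ and $\min_{s'}(W(\cdot,s')-\gamma s')$ have $O(S)$ pieces, for any constants $\beta,\gamma$. Indeed, they arise from univariate functions by sums and infimal convolutions, and both operations are subadditive in the number of pieces.

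Adding $f_i$ creates vertices only in planes $s'=\beta$, where $\beta$ is a breakpoint or endpoint of $f_i$. It creates $O(S)$ in each plane.

Adding a segment of slope $\gamma$ replaces each vertex by at most two. Two arise only if the vertex uniquely minimizes a linear form that vanishes on the direction of the segment. Such vertices project injectively to vertices of the epigraph of $\min_{s'}(W(\cdot,s')-\gamma s')$, so there are $O(S)$ of them.

The final epigraph therefore has $O(S^2)$ vertices. □

### 3.2. Excluding a nested fan

A *model* of a minor assigns disjoint connected branch sets to its vertices, with the required adjacencies.

LEMMA 3.3. *Let a connected graph have an $F_j(4t)$ minor. For any three of its vertices, it has a model of $F_j(t)$ in which the branch set of the hub contains all three.*

*Proof.* Enlarge the given model until it covers every vertex. This settles $j=0$. For $j\ge1$, merge into the hub every copy of $F_{j-1}(4t)$ that contains a specified vertex. Some $t$ consecutive copies remain, and each contains $F_{j-1}(t)$ with the same hub. □

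The next theorem is the core of the upper bound. Its two parts differ in whether the excluded minor may use the boundary.

THEOREM 3.4. *Fix $j\ge0$ and $t,d,r\ge1$. Suppose that $|\partial H|\le r$ and $\operatorname{bd}(G[H])\le d$.*

*(a) If $j\ge1$ and $G[H\cup\partial H]$ has no $F_j(t)$ minor, then $\log\nu(\varphi_H)=O(\log^jN)$.*

*(b) If $G[H]$ has no $F_j(t)$ minor, then $\log\nu(\varphi_H)=O(\log^{j+1}N)$.*

*Proof.* For $j=0$, part (b) is trivial because $H$ is empty. We prove two implications, each for all $t,d,r$.

*Part (b) for $j-1$ implies part (a) for $j$.* We use induction on the bridge-depth, starting from the empty graph. By Lemma 2.2 (i), we may assume that $G[H]$ is connected.

Choose a tree of bridges $T$ whose deletion lowers the bridge-depth. Each component of $G[H]-V(T)$ is adjacent to exactly one vertex of $T$. For a subtree $T'$, let $\langle T'\rangle$ consist of $T'$ and the components adjacent to it. Call $T'$ *critical* if $\langle T'\rangle$ has both a neighbour in $\partial H$ and an $F_{j-1}(4t)$ minor. The empty tree is not critical.

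Root $T$, and let $T_v$ consist of $v$ and its descendants. Starting from $T$, treat each critical subtree $T'=T_u$ as follows. Choose a deepest $v\in T'$ such that $T'\setminus T_v$ is not critical, and delete $v$. In the next round, treat those subtrees $T_w$ that are critical, where $w$ runs over the children of $v$. By the choice of $v$, the tree $T'\setminus T_w$ is critical for every child $w$.

We claim that there are at most $rt$ rounds. Otherwise there are nested trees $T^0\supset\dots\supset T^{rt}$ whose successive differences are critical. The sets $\langle T^{i-1}\setminus T^i\rangle$ are disjoint and connected, and consecutive ones are joined by an edge.

Apply Lemma 3.3 in each set to the ends of the joining edges and to a vertex adjacent to $\partial H$. We obtain $rt$ disjoint models of $F_{j-1}(t)$ whose hubs form a path, with each hub adjacent to $\partial H$. Some $t$ hubs have a common neighbour in $\partial H$. Contracting the intermediate hubs gives $F_j(t)$, a contradiction.

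Each component left after these rounds has at most $r+2$ neighbours and is of one of three kinds.

1. It is a component of $G[H]-V(T)$. The induction on bridge-depth applies.
2. It is a set $\langle T'\rangle$ without an $F_{j-1}(4t)$ minor. Part (b) for $j-1$ applies.
3. It is a set $\langle T'\rangle$ without a neighbour in $\partial H$. By construction, it has at most two neighbours in $T$. Lemma 3.2 applies, and its sets $H_i$ are covered by the induction on bridge-depth.

In each case the logarithm of the number of pieces is $O(\log^jN)$. Inequality (2.2) now proves (a).

*Part (a) for $j$ implies part (b) for $j$.* By (B), the treewidth of $G[H]$ is at most $d$. By [2], it has a rooted binary tree decomposition of height $O(\log N)$, with bags of size at most $3d+3$.

For a node $s$, let $H_s$ consist of the vertices that occur at or below $s$ but not in its parent's bag. At the root, $H_s=H$. Write $\varphi_s(\theta,z)=\varphi_{H_s}$, where $\theta=z_{\partial H}$ and $z$ lists the at most $3d+3$ other boundary variables.

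Fixing $\theta$ gives a game on $G[H]$. Part (a), applied to that game, provides a number $S$ such that

$$\nu(\varphi_s(\theta,\cdot))\le S\quad\text{for all }s,\theta,\qquad \log S=O(\log^jN).\tag{3.1}$$

We subdivide the $\theta$-space once for each height of the decomposition, starting at the leaves. Each region $U$ will be a component of the set where certain polynomials do not vanish. We maintain the property that every $\varphi_s$ already treated has at most $S$ pieces on the cylinder over $U$.

Let $s$ have the next height. Its function is obtained by adding a fixed quadratic to at most two treated functions, and then optimizing boundedly many variables. By Lemma 2.2 (ii), it has $(2S)^{O(1)}$ pieces over $U$. Apply (C) to the differences of these pieces. Do this for all nodes of that height, and split $U$ by all the resulting polynomials in $\theta$.

Let $U'$ be a new region, and fix $\theta_0\in U'$. On each cell supplied by (C), the listed pieces take distinct values, so $\varphi_s$ equals a single one. Each cell meets the fibre over $\theta_0$ in a nonempty open set. Distinct pieces used over $U'$ therefore give distinct pieces of $\varphi_s(\theta_0,\cdot)$. By (3.1) there are at most $S$ of them, which restores the property.

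The polynomials collected for $U$ and its ancestors number $(NS)^{O(1)}$ and have bounded degree. By (W), $U$ splits into $(NS)^{O(1)}$ regions. We finish with $(NS)^{O(\log N)}$ regions whose union is dense, each carrying at most $S$ pieces of $\varphi_H$. This proves (b). □

### 3.3. Application to sparsity classes

Let $\mathcal G$ omit a chain. The graph $C_{j+1}(2)$ contains $F_j(2)$, which contains a chain of length $j$. The order $e$ is therefore finite. Let $G_0\in\mathcal G$ be the graph of $X$, and let $G$ be obtained by adding the $p$ rows of the matrix $M$ in (2.1).

Suppose that $e\ge1$, and choose $t$ with $C_{e+1}(t)\notin\mathcal G$. Then $G$ has no $F_{e+1}((p+1)t)$ minor. Indeed, the added vertices would meet at most $p$ of its constituent copies, and $t$ consecutive unaffected copies would give $C_{e+1}(t)$ in $G_0$. Theorem 3.4 (a), with $H=V(G_0)$, gives $\log\nu(\varphi_H)=O(\log^{e+1}N)$.

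Suppose that $e=0$, and choose $t$ with $C_1(t)\notin\mathcal G$. No path of $G_0$ contains more than $t+1$ vertices of degree at least three. Otherwise, subdividing every edge twice would give a $C_1(t)$ minor.

Delete such vertices in rounds. In each component, choose one that is reached from the previously deleted vertex by a shortest path through that component; the first choice is arbitrary. The inner vertices of this path have degree two in $G_0$, so the deletion cuts them off from the rest. Successively deleted vertices thus lie on one path, and there are at most $t+1$ rounds. One more round breaks any remaining cycles and leaves only paths. Lemma 3.1 and (2.2) give $\nu(\varphi_H)\le N^{O(1)}$.

Together with (2.1) and Lemma 2.1, this proves the upper bounds in Theorem 1.1 (i). The upper bound in (ii) holds because $X$ has at most $3^n2^m$ vertices.

It remains to see that every order occurs. Disjoint unions of paths have order zero. For $e\ge1$, the minors of subdivisions of the graphs $C_e(t)$ form a sparsity class. Deleting the nested paths level by level, together with their pendant paths, shows that its bridge-depth is at most $e$.

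On the other hand, $F_j(2)$ has no bridge, and retains a copy of $F_{j-1}(2)$ after any vertex is deleted. Hence $\operatorname{bd}(C_{j+1}(2))\ge\operatorname{bd}(F_j(2))\ge j+1$ for $j\ge1$. Chains have unbounded bridge-depth by the same argument. The class therefore omits a chain and has order exactly $e$.

## 4. Construction of hard instances

We reduce from Subset Sum: given nonnegative integers $a_1,\dots,a_q$ and $a_0\le\sum_{i\ge1} a_i$, decide whether some subset of $a_1,\dots,a_q$ has sum $a_0$. Under ETH, this cannot be done in time $2^{o(q)}$, even for integers of $q^{O(1)}$ bits. This follows from the sparsification lemma [11] and the standard reduction from 3-SAT.

### 4.1. Parabolic polyhedra

A polyhedron with affine functions $P,Q$ is *parabolic for* a finite set $Y$ if $Q\ge P^2$ on it, and $Y$ is the set of values of $P$ at the points of equality. Its image under $(P,Q)$ then has a vertex $(y,y^2)$ for each $y\in Y$.

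For rational data, each of these vertices has a preimage of polynomial size. We can therefore add bounds of polynomial length to all variables without changing $Y$ or the graph.

LEMMA 4.1. *Given rational parabolic polyhedra for $Y$ and $Y'$, and a rational number $s$, one can construct in polynomial time an instance with constraint (1.1) that is feasible if and only if $(Y+s)\cap Y'\neq\emptyset$. Its graph is the disjoint union of the two given graphs.*

*Proof.* Add bounds, and replace the first pair $(P,Q)$ by $(P+s,\,Q+2sP+s^2)$. On the product of the two polytopes, put $\bar P=(P+P')/2$ and $\bar Q=(Q+Q')/2$. Then

$$\bar Q-\bar P^2=\tfrac12(Q-P^2)+\tfrac12(Q'-P'^2)+\tfrac14(P-P')^2 .$$

The minimum is zero exactly when the two sets meet. By concavity it is attained at a vertex, so otherwise it is at least a computable $\tau>0$ of polynomial length.

Choose $\Lambda$ so large that $|\bar P\bar Q|/\Lambda\le\tau/3$ and both factors are positive in

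$$(\Lambda+\bar P+\bar Q/\Lambda)(\Lambda-\bar P)=\Lambda^2+\bar Q-\bar P^2-\bar P\bar Q/\Lambda .$$

Require this product to be at most $\Lambda^2+\tau/2$. □

*Proof of the lower bounds in Theorem 1.1 (ii).* We use reflections as in [12] and a perturbation in the manner of [6]. Let $\alpha_i>\sum_{l<i}\alpha_l$ for all $i$, put $x_0=0$, and consider

$$|x_i|\le x_{i-1}+\alpha_i\quad(1\le i\le q),\qquad P=x_q,\qquad Q=\sum_i(2\alpha_ix_{i-1}+\alpha_i^2).$$

Since $Q-P^2=\sum_i\big((x_{i-1}+\alpha_i)^2-x_i^2\big)$, this polytope is parabolic for the $2^q$ sums $\sum_i\pm\alpha_i$. The constraints for $i=1$ are bounds, and the remaining graph is a subdivided chain.

Let $a=\sum_{i\ge1}a_i$. Apply Lemma 4.1 with $\alpha_i=3^i(a+1)$, $\alpha_i'=\alpha_i+a_i$ and $s=2a_0-a$. A common point forces the same signs in the two sums. It therefore exists exactly when the Subset Sum instance is solvable. The resulting graph lies in $\mathcal G$ and has $O(q)$ vertices. □

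### 4.2. Generators

We now allow a variable of a game to range over $\mathbb R$. The value is then the infimum over the columns of the supremum over the rows. When it is finite, linear programming duality permits the two to be exchanged.

Consider a game with payoff $\Pi-2\lambda P(x)$, where $P$ is linear in the column variables $x$. Let $Q(x)$ be the supremum of $\Pi$ over the rows, and put

$$f(z)=\min\{Q(x)\mid P(x)=z\},\qquad \Phi(\lambda)=\min_z\,(f(z)-2\lambda z).$$

We call the game a *generator* for a finite set $Y\ni0$, with *height* $h$ and *precision* $\delta\le h$, if the following hold.

**(G1)** Wherever $Q$ is finite, $Q\ge0$ and $0\le P\le h$.

**(G2)** Distinct points of $Y$ are at least $2\delta$ apart, and for every $\lambda\in\mathbb R$,
$$\min\{\Phi(\lambda)+\lambda^2,\ \delta^2\}=\min\{\operatorname{dist}(\lambda,Y)^2,\ \delta^2\}.$$

For $y\in Y$ and $|\lambda-y|\le\delta$, condition (G2) gives

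$$\Phi(\lambda)=y^2-2\lambda y,\qquad f(y)=y^2,\qquad y\text{ minimizes }f(z)-2\lambda z.\tag{4.1}$$

In particular $f(0)=0$, so $\Phi\le0$ everywhere. Scaling $Y$ by a positive factor scales $h$ and $\delta$ by that factor and preserves the graph. The columns on which $P$ depends are called *roots*.

For $Y=\{0=y_0<\dots<y_p\}$, take isolated columns $x_i\in[0,y_i-y_{i-1}]$ and the payoff

$$\sum_i(y_i+y_{i-1}-2\lambda)x_i .$$

Then $\Phi(\lambda)+\lambda^2=\operatorname{dist}(\lambda,Y)^2$. We call this a generator of *level* $0$.

A generator of *level* $j\ge1$ consists of disjoint paths, called spines, and of copies of generators of level $j-1$, possibly with rows and columns interchanged. Each copy is joined through its roots to one spine vertex. The spine variables range over $\mathbb R$, and the new roots lie on the spines.

LEMMA 4.2. *A generator of level $j\ge1$ for $Y$ gives a parabolic polyhedron for $Y$, at most twice as large, whose graph is a minor of a subdivision of some $C_j(t)$. The disjoint union of two such graphs is again such a minor.*

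*Proof.* By (G2), $Q-P^2\ge\Phi(P)+P^2\ge0$, and equality forces $P\in Y$. By (4.1), equality is attained for each $y\in Y$.

A row ranging over $\mathbb R$ becomes an equation. Every other row comes from level $0$, is a leaf, and ranges over an interval $[0,\ell]$. It contributes a term $\ell\max\{0,E(x)\}$ with $E$ affine. Replace this term by $\ell v$, where $v\ge0$ and $v\ge E(x)$. This only lengthens a pendant edge.

In a subdivided comb or nested fan, deleting path edges produces several spines. Contracting path edges puts several attachments at one vertex. A subdivided edge leading to a hub becomes a pendant path when its last edge is deleted. Induction on the level now gives both assertions about minors. □

### 4.3. Composition of generators

The next lemma adds $m$ sets at the cost of one level and a factor $O(3^m)$ in size. From here on, $m$ denotes this number of sets.

LEMMA 4.3. *Let $Y_1,\dots,Y_m$ have generators of level $j-1$, with heights $h_i$ and precisions $\delta_i$ satisfying*
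$$h_1\le\tfrac18,\qquad h_{i+1}\le\delta_i^{10}.$$
*Then the sums $y_1+\dots+y_m$, with $y_i\in Y_i$, are all distinct. The set of these sums has a generator of level $j$, height $1/4$ and precision $\delta_m/4$, built from $O(3^m)$ copies of the given generators.*

*Proof.* Let $f_i$ and $\Phi_i$ belong to $Y_i$. Note that $\sum_i h_i\le1/4$.

*Step 1: lines and runs.* A *line* is a sequence of elements acting on a real position $\rho$. There are two kinds of element.

* A *move* of type $i$ chooses $z$, adds $\alpha z$ to the position, and costs $w'f_i(z)-2w\lambda z$. Here $\alpha\ne0$ and $w,w'>0$. We call $w$ its weight.
* A *toll* of type $i$ leaves the position unchanged and costs $-w\Phi_i(\beta\rho)$, where $w>0$ and $\beta\neq0$. This is a nonnegative convex function of $\rho$.

The value of a line is its least total cost from position $0$.

A *run* carries a multiplier $\pi$ along with the position. At a move, $\pi$ is unchanged and $z$ minimizes the cost minus $\pi\alpha z$. At a toll, $\pi$ increases by a subgradient of the toll.

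A run that starts at position $0$ and ends with $\pi=0$ is optimal. To see this, compare it with other choices, having positions $\tilde\rho$. At each element, their excess cost is at least the increment of $\pi(\tilde\rho-\rho)$. These increments sum to zero.

For a line $B$, and numbers $a>0$ and $\gamma\neq0$, let $B[a,\gamma]$ be the line with positions multiplied by $a\operatorname{sgn}\gamma$ and costs by $a|\gamma|$. Its multipliers are multiplied by $\gamma$.

*Step 2: a line that computes a partial sum.* Let $B_0$ be empty. With $\gamma=\gamma_i=8/\delta_i$, let $B_i$ consist of:

1. $B_{i-1}[1,-\gamma]$;
2. a move by $\gamma z$, of cost $\frac{\gamma}{2}\big((\gamma-1)f_i(z)-2\gamma\lambda z\big)$;
3. the toll $-\frac{\gamma}{2}\Phi_i(\rho/\gamma)$;
4. $B_{i-1}[\gamma,2\gamma]$;
5. a move by $-\gamma z$, of cost $\frac{\gamma^2}{2}\big(f_i(z)-2\lambda z\big)$;
6. $B_{i-1}[1,1-\gamma]$.

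It has $O(3^i)$ elements. Let $\omega_{il}$ be the total weight of its moves of type $l$. Then

$$\omega_{ii}=\gamma_i^2,\qquad \omega_{il}=(2\gamma_i^2+2\gamma_i-1)\,\omega_{i-1,l}\quad(l<i).$$

For $y_l\in Y_l$, write $s_l=y_1+\dots+y_l$ and $s_0=0$. We say that $y_1,\dots,y_i$ *fit* $\lambda$ if $|\lambda-s_l|\le\delta_l/2$ for all $l\le i$. By (G2), at most one sequence of each length fits. For a fitting sequence, (4.1) gives

$$\Delta_l:=(\lambda-s_l)^2-(\lambda-s_{l-1})^2=\Phi_l(\lambda-s_{l-1})\le0 .$$

We claim that if $y_1,\dots,y_i$ fit $\lambda$ and $|\rho|,|\pi|\le1$, then $B_i$ has a run

$$(\rho,\pi)\longrightarrow(\rho,\pi+s_i)\qquad\text{of cost}\qquad \rho s_i+\sum_{l\le i}\omega_{il}\Delta_l .\tag{4.2}$$

We use induction on $i$. By scaling, $B_{i-1}[a,\gamma']$ accepts $|\rho|\le a$ and $|\pi|\le|\gamma'|$. It adds $\gamma's_{i-1}$ to the multiplier, and costs $\gamma'\rho s_{i-1}$ apart from the terms $\Delta_l$.

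Put $s=s_{i-1}$ and $y=y_i$, and choose $z=y$ in both moves. Omitting the terms $\Delta_l$ with $l<i$, we obtain:

| Part | Position afterwards | Multiplier afterwards | Cost |
|---|---|---|---|
| 1 | $\rho$ | $\pi-\gamma s$ | $-\gamma\rho s$ |
| 2 | $\rho+\gamma y$ | $\pi-\gamma s$ | $\frac{\gamma(\gamma-1)}2y^2-\gamma^2\lambda y$ |
| 3 | $\rho+\gamma y$ | $\pi-\gamma s+y$ | $\rho y+\frac\gamma2y^2$ |
| 4 | $\rho+\gamma y$ | $\pi+\gamma s+y$ | $2\gamma(\rho+\gamma y)s$ |
| 5 | $\rho$ | $\pi+\gamma s+y$ | $\frac{\gamma^2}2y^2-\gamma^2\lambda y$ |
| 6 | $\rho$ | $\pi+s+y$ | $(1-\gamma)\rho s$ |

Since $0\le s,y\le1/4$ and $\gamma\ge64$, parts 1, 4 and 6 are entered within their permitted ranges. Parts 2, 3 and 5 require (4.1) at the respective arguments

$$\frac{\gamma(\lambda-s)+\pi}{\gamma-1},\qquad y+\frac\rho\gamma,\qquad \lambda-s-\frac{\pi+y}{\gamma}.$$

Their distances from $y$ are at most $21/(4(\gamma-1))$, $1/\gamma$ and $21/(4\gamma)$. All three are smaller than $\delta_i=8/\gamma$. The table thus describes a run. Its costs sum to $\rho(s+y)+\gamma^2\Delta_i$, which proves (4.2).

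*Step 3: equalizing the weights.* Let $R_i$ be a move by $z$ of cost $f_i(z)-2\lambda z$, followed by $B_{i-1}[h_i,2]$. Suppose that $y_1,\dots,y_{i-1}$ fit $\lambda$. Starting with multiplier $-2s_{i-1}$, we get from (4.2) a run that ends with multiplier zero. Hence

$$\operatorname{val}R_i=\Phi_i(\lambda-s_{i-1})+2h_i\sum_{l<i}\omega_{i-1,l}\Delta_l.\tag{4.3}$$

Put $\Omega_i=1+\sum_l\omega_{il}$. Then $\Omega_i\le3\gamma_i^2\Omega_{i-1}\le\delta_i^{-5}\Omega_{i-1}$, so $\Omega_i\le\delta_i^{-6}$ by induction. Consequently

$$\varepsilon_l:=\sum_{i>l}h_i\Omega_{i-1}\le2\delta_l^4\le\delta_l^2/32 .\tag{4.4}$$

Define $\kappa_m,\dots,\kappa_1$ successively by

$$\kappa_l+2\sum_{i>l}\kappa_ih_i\omega_{i-1,l}=1.\tag{4.5}$$

By (4.4), each $\kappa_l$ lies in $[1/2,1]$. Set $\Phi(\lambda)=\sum_i\kappa_i\operatorname{val}R_i$.

*Step 4: realization as a game.* In each $R_i$, introduce a free column for the position after each move.

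For a move from $\rho$ to $\rho'$, introduce a free row $\mu$ and a copy of the generator of its type. Writing $z=(\rho'-\rho)/\alpha$, give them the payoff

$$w'(\Pi-2\mu P+2\mu z)-2w\lambda z .$$

The row $\mu$ enforces $P=z$, so this represents the cost of the move.

For a toll, take a copy of the generator of its type, replace $\lambda$ by $\beta\rho$, and multiply the payoff by $-w$. This interchanges its rows and columns. By duality it represents the toll.

Multiply the payoff of $R_i$ by $\kappa_i$. The positions and the rows $\mu$ form the spines, and $\lambda$ multiplies only positions. We obtain a game of level $j$ with value $\Phi$.

All costs are nonnegative when $\lambda=0$. In $R_i$, the sum of $wz$ over all moves lies in $[0,h_i\Omega_{i-1}]$. Thus (G1) holds with height $1/4\ge h_1+\varepsilon_1$, and

$$\operatorname{val}R_i\ge-2|\lambda|h_i\Omega_{i-1}\qquad\text{for every }\lambda.\tag{4.6}$$

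*Step 5: verification of (G2).* Put $\delta=\delta_m/4$. If $\lambda$ is within $\delta$ of a sum $y_1+\dots+y_m$, then $|\lambda-s_l|\le\delta+\varepsilon_l\le\delta_l/2$ for every $l$. Thus the sequence fits $\lambda$. By uniqueness, the sums of different sequences are more than $2\delta$ apart.

If a sequence of length $m$ fits $\lambda$, then (4.3) and (4.5) give

$$\Phi(\lambda)=\sum_l\Delta_l=(\lambda-s_m)^2-\lambda^2 .$$

No other sum is within $\delta$ of $\lambda$, so (G2) holds at $\lambda$.

Otherwise no sum is within $\delta$ of $\lambda$, and we must show that $\Phi(\lambda)+\lambda^2\ge\delta^2$. For $|\lambda|\ge1$, (G1) gives $\Phi(\lambda)+\lambda^2\ge1/2$.

Let $|\lambda|<1$, and let $y_1,\dots,y_{p-1}$ be the longest fitting sequence. Then $\operatorname{dist}(\lambda-s_{p-1},Y_p)>\delta_p/2$. Apply (4.3) for $i\le p$ and (4.6) for $i>p$. The terms $\Delta_l$ with $l<p$ and the term $\Phi_p(\lambda-s_{p-1})$ are nonpositive, and by (4.5) their coefficients are at most one. Therefore

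$$\Phi(\lambda)+\lambda^2\ \ge\ (\lambda-s_{p-1})^2+\Phi_p(\lambda-s_{p-1})-2\varepsilon_p\ \ge\ \frac{\delta_p^2}4-\frac{\delta_p^2}{16}\ \ge\ \delta^2 .\qquad\square$$

### 4.4. Instances of every order

LEMMA 4.4. *Fix $j\ge0$, and let $q=m^{j+1}$. One can compute powers of two $\alpha_1,\dots,\alpha_q,\eta,\delta$, each of length $2^{O(m)}$, with the following property. For every rational $\alpha'$ with $\max_i|\alpha_i'-\alpha_i|\le\eta$, the $2^q$ subset sums of $\alpha'$ are distinct. They have a generator of level $j$, height $1$ and precision $\delta$, with $2^{O(m)}$ vertices. The construction takes time polynomial in $2^m$ and the length of $\alpha'$.*

*Proof.* For $j=0$, take $\alpha_i=2^{-i}$, $\eta=2^{-2m-2}$ and $\delta=2^{-m-2}$, and list the subset sums.

Given the data $\alpha^*,\eta^*,\delta^*$ for level $j-1$, put

$$h_1=\tfrac18,\qquad \delta_i=h_i\delta^*,\qquad h_{i+1}=\delta_i^{10}.$$

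Let $\alpha$ be the concatenation of $h_1\alpha^*,\dots,h_m\alpha^*$. Take $\eta=h_m\eta^*$ and $\delta=\delta_m/4$.

The $i$th block of $\alpha'$, divided by $h_i$, is within $\eta^*$ of $\alpha^*$. Its subset sums therefore have a generator of height $h_i$ and precision $\delta_i$, and Lemma 4.3 applies.

Each level multiplies the number of vertices by $O(3^m)$ and $\log(1/\delta)$ by $O(10^m)$. Each scale factor in Lemma 4.3 is a product of $O(m)$ numbers of length $2^{O(m)}$. The $\kappa_i$ solve a triangular system of size $m$. All these numbers thus have length $2^{O(m)}$. □

*Proof of the lower bounds in Theorem 1.1 (i).* For $e=0$, the class contains all edgeless graphs, and the $N$-cube has a planar image with $2N$ vertices.

Let $e\ge1$. Lemmas 4.2 and 4.4, with $j=e$, give a polytope whose graph lies in $\mathcal G$ and has $2^{O(m)}$ vertices. It has a planar image with at least $2^{m^{e+1}}$ vertices. Taking $m$ to be a small multiple of $\log N$ yields $\sigma_k(\mathcal G,N)\ge2^{\Omega(\log^{e+1}N)}$.

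Given a Subset Sum instance, pad it with zeros until $q=m^{e+1}$. Put

$$\epsilon=\frac{\min\{\eta,\delta\}}{1+\sum_{i\ge1}a_i},\qquad \alpha_i'=\alpha_i+\epsilon a_i .$$

Let $Y$ and $Y'$ be the sets of subset sums of $\alpha$ and $\alpha'$. Different subsets give points of $Y$ at least $2\delta$ apart. Hence $Y+\epsilon a_0$ meets $Y'$ exactly when some subset of the $a_i$ has sum $a_0$.

Lemma 4.1 produces an equivalent instance with constraint (1.1) and graph in $\mathcal G$. For integers of $q^{O(1)}$ bits, both its length $L$ and the construction time are $2^{O(m)}$. An algorithm with running time $2^{o(\log^{e+1}L)}$ would thus solve Subset Sum in time $2^{o(q)}$, contrary to ETH. This completes the proof of Theorem 1.1. □

## 5. Concluding remarks

The algorithm of Lemma 2.1 needs neither the class nor a decomposition of the graph. The graph enters only in the analysis.

The constants in the exponents depend on $k$ and $\mathcal G$, and those produced by our proof are large. The hard instances use coefficients with polynomially many bits, so we make no hardness claim for small integer data. Classes that are not closed under both minors and subdivision inherit the upper bound of their closure, but that bound need not be tight for them.
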